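# Iteration counts of the $Q$-cap preconditioner and the Loewner energy of the interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Q$-cap preconditioner for trace-coupled 2D–1D problems is robust in the mesh size and the coupling parameter. We ask how its iteration count depends on the shape of the interface. We consider linear elements and an interface without bifurcations that joins two boundary points of a simply connected polygon. In exact arithmetic, $C(\mathcal E+\log(1/\eta))$ MinRes iterations reduce the residual by any factor $\eta\le 1/2$. Here $\mathcal E$ is the Loewner energy of a smooth closed model of the interface. The constant $C$ depends only on the smallest mesh angle, the distortion of the map to the model, and the accuracy of the block solvers. An explicit family of interfaces shows that linear growth in $\mathcal E$ is attained.

**Key words.** preconditioning, saddle-point problem, minimal residual method, Loewner energy

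**AMS subject classifications.** 65F08, 65F10, 30C62

## 1. Introduction

Let $\Gamma$ be a curve in a planar domain $\Omega$. Kuchta, Nordaas, Verschaeve, Mortensen and Mardal [12] studied the system

$$
-\Delta u+\epsilon\delta_\Gamma p=f\ \text{ in }\Omega,\qquad -\Delta v-p=g\ \text{ on }\Gamma,\qquad \epsilon u-v=0\ \text{ on }\Gamma, \tag{1.1}
$$

with homogeneous Dirichlet conditions. Their $Q$-cap preconditioner replaces the Schur complement by $\epsilon^2(-\Delta_\Gamma)^{-1/2}+(-\Delta_\Gamma)^{-1}$. This operator depends on the length of $\Gamma$, but not on how $\Gamma$ lies in the plane. The shape is hidden in two equivalence constants, which are computed numerically for two geometries in [12, §3.4]. We ask: *which property of the shape determines the number of iterations, and at what rate?*

For interfaces without bifurcations we answer this in terms of the Loewner energy, a Möbius invariant of Jordan curves that vanishes only on circles. We map $\Omega$ to a half-plane with bounded distortion, so that $\Gamma$ and its mirror image form a smooth closed curve of energy $\mathcal E$. For shape-regular linear elements we prove the following.

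- Uniformly in $h$ and $\epsilon$, the logarithms of the eigenvalues of the preconditioned Schur complement leave a fixed interval by a total amount of at most $\mathcal E/12$ (Theorem 4.2).
- Consequently MinRes needs $O(\mathcal E+\log(1/\eta))$ iterations in exact arithmetic (Theorem 4.3). The cost of the geometry is added to that of the tolerance, whereas a condition number estimate multiplies the two.
- For every $\epsilon>0$ there are interfaces, with arbitrarily large $\mathcal E$ and bounded distortion, on which at least $c\,\mathcal E$ iterations are needed to reduce the residual by a factor of four (Theorem 5.4).

The analysis of [12] has been carried over to 3D–1D couplings [5, 11]. Equivalence of trace norms on closed curves is studied through the chord-arc condition in [20]. These works do not determine how the iteration count grows with the shape. We know of no earlier bound for a Krylov method in terms of the Loewner energy.

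Several of our tools are known. Wang [19] expressed the energy of a smooth curve by the determinant of the Neumann jump operator. Fredholm determinant formulas are given in [6, 8, 18], and identity (3.2) below is a version of these results. Determinant bounds for conjugate gradients are due to Kaporin [10], and the treatment of outlying eigenvalues follows [3]. The lower bound rests on the classical idea that a Krylov method spreads information at a bounded rate [16]. Here the spreading is across length scales.

Section 2 fixes notation. Section 3 treats closed curves without discretization. The upper and lower bounds for the finite element system are proved in §4 and §5.

## 2. Preliminaries

Let $\Omega$ be a simply connected polygon, triangulated with all angles at least $\vartheta>0$. Let $\Gamma$ be a simple path of at least two mesh edges that joins two points of $\partial\Omega$ and otherwise lies in $\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm on a curve, a prime for the arclength derivative, $|u|_1^2$ for the planar Dirichlet integral, and $T$ for the trace.

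Let $\Lambda=(-\Delta_\Gamma)^{1/2}$ with Dirichlet conditions. Then $(\Lambda v,v)^{1/2}$ is the interpolation norm halfway between $L^2(\Gamma)$ and $H^1_0(\Gamma)$. The trace energy is

$$N(v)=\min\{|u|_1^2:\ u\in H^1_0(\Omega),\ Tu=v\}.$$

Let $U_h\subset H^1_0(\Omega)$ and $V_h=Q_h\subset H^1_0(\Gamma)$ be the continuous piecewise linear functions. Denote by $\mathsf A_U$ and $\mathsf A$ their stiffness matrices, by $\mathsf M$ the mass matrix of $V_h$, and by $\mathsf T$ the trace matrix. The operators

$$\Lambda_h=(\mathsf M^{-1}\mathsf A)^{1/2},\qquad S_h=\mathsf T\mathsf A_U^{-1}\mathsf T^{\top}\mathsf M$$

are self-adjoint on $V_h$ with respect to $(\cdot,\cdot)$. The form $N_h(v)=(S_h^{-1}v,v)$ is the trace energy with the minimum restricted to $U_h$. Put

$$\mathcal S=S_h+\epsilon^{-2}\Lambda_h^{-2},\qquad \mathcal P=\Lambda_h^{-1}+\epsilon^{-2}\Lambda_h^{-2},\qquad Y=\mathcal P^{-1}\mathcal S .$$

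The system matrix and the $Q$-cap preconditioner of [12] are

$$
\mathbb A=\begin{bmatrix}\mathsf A_U&&\epsilon\mathsf T^\top\mathsf M\\&\mathsf A&-\mathsf M\\ \epsilon\mathsf M\mathsf T&-\mathsf M&\end{bmatrix},\qquad
\mathbb B_Q=\operatorname{diag}(\mathsf A_U,\ \mathsf A,\ \epsilon^2\mathsf M\mathcal P)^{-1}.
$$

The negative Schur complement is $\epsilon^2\mathsf M\mathcal S$. Block elimination, as in [14], shows that the spectrum of $\mathbb B_Q\mathbb A$ consists of $1$, with multiplicity $\dim U_h$, and the two roots of

$$\lambda^2-\lambda=\mu \tag{2.1}$$

for each eigenvalue $\mu$ of $Y$.

To allow for inexact solvers we consider symmetric matrices $\mathbb B$ with

$$\sigma^{-1}\mathbb B_Q\le\mathbb B\le\sigma\mathbb B_Q. \tag{2.2}$$

Let $\mathcal N(\eta)$ be the least number of preconditioned MinRes steps that reduces the $\mathbb B$-norm of every initial residual by the factor $\eta$, in exact arithmetic. By [7], it equals the least degree of a polynomial $P$ with $P(0)=1$ and $|P|\le\eta$ on the spectrum of $\mathbb B\mathbb A$.

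Next, let $\Sigma$ be a $C^\infty$ Jordan curve. Let $f$ and $g$ map the interior and exterior of the unit circle conformally onto those of $\Sigma$, with $g(\infty)=\infty$. The *Loewner energy* is

$$
\mathcal E(\Sigma)=\frac1\pi\int_{|z|<1}\Big|\frac{f''}{f'}\Big|^2+\frac1\pi\int_{|z|>1}\Big|\frac{g''}{g'}\Big|^2+4\log\Big|\frac{f'(0)}{g'(\infty)}\Big|. \tag{2.3}
$$

Define the Grunsky matrix $G=(\sqrt{mn}\,a_{mn})_{m,n\ge1}$ by

$$\log\frac{g(z)-g(w)}{g'(\infty)(z-w)}=-\sum_{m,n\ge1} a_{mn}z^{-m}w^{-n}.$$

We use the following identity from [18, 19], as stated in [9, (1.7)–(1.8)]:

$$\det(I-GG^*)=e^{-\mathcal E(\Sigma)/12}. \tag{2.4}$$

**Definition 2.1.** A $C^\infty$ Jordan curve $\Sigma$ is a *$K$-model* of $(\Omega,\Gamma)$ if there is a homeomorphism $\Phi$ of $\overline\Omega$ onto the closed upper half-plane, including $\infty$, such that:

1. $\Phi$ is $K$-quasiconformal in $\Omega$;
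2. for some $L>0$, it multiplies the length of every subarc of $\Gamma$ by a factor in $[L/K,LK]$;
3. $\Sigma$ is the union of $\Phi(\Gamma)$ and its mirror image in the real axis.

**Example 2.2.** Let $\Omega$ be a rectangle, and let $E\subset\overline\Omega$ be a compact set that avoids the corners. Suppose that $\Gamma$ is a sufficiently fine polygon inscribed in a smooth curve in $E$, which near its ends is straight and perpendicular to $\partial\Omega$. Take for $\Phi$ a 2-bi-Lipschitz map carrying $\Gamma$ to that curve, followed by a Riemann map with its pole at a corner. Then $K$ depends only on $\Omega$ and $E$, however complicated the curve is.

Finally, for positive definite forms $a,b$ and $t\ge1$, let $n(t;a,b)$ be the largest dimension of a subspace on which $a>tb$. It counts the eigenvalues of the pencil $(a,b)$ above $t$, while $n(t;b,a)$ counts those below $1/t$. Three rules are immediate.

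- **(R1)** $n(t;a,b)$ does not increase if both forms are restricted to a subspace, or if the same nonnegative form is added to both.
- **(R2)** If $\tilde a\le c\,a$ and $\tilde b\ge b/c'$ with $c,c'\ge1$, then $n(cc't;\tilde a,\tilde b)\le n(t;a,b)$.
- **(R3)** In finite dimensions, $n(t;a,b)=n(t;b^{-1},a^{-1})$.

## 3. The preconditioner on a closed curve

Let $\Sigma$ be a $C^\infty$ Jordan curve, scaled to length $2\pi$, with positively oriented arclength parametrization $\gamma$. In this section $\Lambda e^{ins}=|n|e^{ins}$, and

$$Sp(s)=-\frac1{2\pi}\int_0^{2\pi}\log|\gamma(s)-\gamma(t)|\,p(t)\,dt .$$

Densities have mean zero and potentials are taken modulo constants. Then $S$ is positive definite, and its inverse is the trace energy $N_\Sigma$ taken over the whole plane. On the unit circle $2S=\Lambda^{-1}$. Therefore

$$
X:=2\Lambda^{1/2}S\Lambda^{1/2}=I-\tfrac1\pi\Lambda^{1/2}D\Lambda^{1/2},\qquad D(s,t)=\log\frac{|\gamma(s)-\gamma(t)|}{|e^{is}-e^{it}|}, \tag{3.1}
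$$

where $D$ also denotes the integral operator with this kernel. The kernel is smooth and vanishes on the diagonal. In particular $X-I$ is of trace class. The eigenvalues $\mu_j$ of $X$ are those of the pencil $(2\Lambda,N_\Sigma)$.

**Theorem 3.1.** *With $\psi(x)=x-1-\log x$,*

$$\sum_j\psi(\mu_j)\le\frac{\mathcal E(\Sigma)}{12}.$$

*Proof.* The sum equals $\operatorname{tr}(X-I)-\log\det X$. We show that

$$\det X=e^{-\mathcal E(\Sigma)/12} \tag{3.2}$$

and that $\operatorname{tr}(X-I)\le0$.

Define the diffeomorphism $\varphi$ by $\gamma(\varphi(\theta))=g(e^{i\theta})$, and let $F=\Lambda^{1/2}V\Lambda^{-1/2}$, where $Vv=v\circ\varphi$. The operator $F$ is bounded and invertible, and $FXF^*$ is the operator (3.1) formed with $g(e^{i\theta})$ in place of $\gamma$. The Grunsky expansion gives, as in [8], $FXF^*=I+Z$, where for $n\ge1$

$$Ze^{in\theta}=\sum_{m\ge1} G_{mn}e^{-im\theta},\qquad Ze^{-in\theta}=\sum_{m\ge1}\overline{G_{mn}}e^{im\theta}.$$

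Let $Je^{ins}=\operatorname{sgn}(n)e^{ins}$, so that $JZ=-ZJ$. The integral $\int v'\bar w=i(J\Lambda^{1/2}v,\Lambda^{1/2}w)$ is invariant under reparametrization, and hence $F^*JF=J$, cf. [15]. It follows that $XJ=F^{-1}(I+Z)JF$ and

$$X\cdot JXJ=F^{-1}(I-Z^2)F.$$

Taking determinants yields $(\det X)^2=\det(I-GG^*)^2$. Since $\det X>0$, (2.4) gives (3.2).

For the trace we use the mean chord inequality of [13], see also [1]. If $\gamma=\sum c_ne^{ins}$, then $\sum n^2|c_n|^2=1$, and so

$$\frac1{2\pi}\int_0^{2\pi}|\gamma(t+x)-\gamma(t)|^2dt=\sum_n|c_n|^2|e^{inx}-1|^2\le|e^{ix}-1|^2 .$$

By Jensen's inequality the smooth function $w(x)=\frac1{2\pi}\int_0^{2\pi} D(t+x,t)\,dt$ is nonpositive. Also $w(0)=0$.

Put $w_n=\int_0^{2\pi} w(x)e^{-inx}dx$. Then $\sum w_n=0$. Moreover $\sum r^{|n|}w_n\le0$ for $0<r<1$, because the Poisson kernel is positive. Computing the trace of (3.1) in the Fourier basis, we obtain

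$$\pi\operatorname{tr}(I-X)=\sum_n|n|w_n=\lim_{r\uparrow1}\sum_n\frac{1-r^{|n|}}{1-r}\,w_n\ge0 .\qquad\square$$

Kaporin's argument [10] turns Theorem 3.1 into an estimate with no unspecified constants. Note the weight $1/2$ in the preconditioner, which makes it exact on circles.

**Corollary 3.2.** *For any $\epsilon>0$, apply conjugate gradients to $\epsilon^2S+\Lambda^{-2}$ on mean-zero multipliers, with the preconditioner $(\frac12\epsilon^2\Lambda^{-1}+\Lambda^{-2})^{-1}$. In the norm given by the preconditioner, the residuals satisfy*

$$\frac{\|r_m\|}{\|r_0\|}\le\Big(e^{\mathcal E(\Sigma)/(12m)}-1\Big)^{m/2},\qquad m\ge1 .$$

*Proof.* Assume $r_m\neq0$, and let $\mathsf L$ be the Lanczos matrix of order $m+1$. It represents the pencil $(2S,\Lambda^{-1})$ after adding $2\epsilon^{-2}\Lambda^{-2}$ to both members and restricting to a subspace. Since $\psi$ increases away from $1$, (R1) and Theorem 3.1 give $\operatorname{tr}\psi(\mathsf L)\le\mathcal E/12$.

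Let $d_j$ and $l_j$ be the diagonal and subdiagonal entries of the bidiagonal Cholesky factor of $\mathsf L$, with $l_{m+1}=0$. Put $x_j=l_j^2/d_j^2$. The Lanczos residual formula reads $\|r_m\|^2/\|r_0\|^2=\prod_{j\le m}x_j$. Using $y-1\ge\log y$ and then the superadditivity of the geometric mean, we find

$$\operatorname{tr}\psi(\mathsf L)=\sum_j(d_j^2+l_j^2-1-\log d_j^2)\ge\sum_{j\le m}\log(1+x_j)\ge m\log\Big(1+\prod_{j\le m} x_j^{1/m}\Big).\qquad\square$$

## 4. The discrete $Q$-cap preconditioner

### 4.1. Spectrum of the preconditioned Schur complement

The first lemma is standard, cf. [2]. We record it because its constant does not depend on the shape of $\Gamma$.

**Lemma 4.1.** *There is $C=C(\vartheta)$ such that, for all $v\in V_h$,*

$$N(v)\le N_h(v)\le CN(v),\qquad(\Lambda v,v)\le(\Lambda_hv,v)\le C(\Lambda v,v).$$

*Proof.* Clearly $N\le N_h$. Define the Scott–Zhang projection $\Pi$ [17] using an edge of $\partial\Omega$ for each boundary node and an edge of $\Gamma$ for each interior node of $\Gamma$. Then $\Pi$ maps $H_0^1(\Omega)$ to $U_h$, and $|\Pi u|_1\le C(\vartheta)|u|_1$. Moreover $T\Pi u=Tu$ whenever $Tu\in V_h$. This gives $N_h\le CN$.

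Adjacent edges of $\Gamma$ have lengths that are comparable in terms of $\vartheta$. Define a projection onto $V_h$ by taking, at each interior node, the value of the $L^2$-best linear fit on one adjacent edge. It is bounded in both $\|v\|$ and $\|v'\|$, with constants $C(\vartheta)$. Interpolating this projection gives the upper bound for $\Lambda_h$. Interpolating the inclusion of $V_h$ gives the lower bound. $\square$

**Theorem 4.2.** *Let $\Sigma$ be a $K$-model of $(\Omega,\Gamma)$. There is $\omega=\omega(\vartheta,K)>0$ such that, for every $\epsilon>0$, the eigenvalues $\mu$ of $Y$ satisfy*

$$\sum_\mu\big(|\log\mu|-\omega\big)_+\le\frac{\mathcal E(\Sigma)}{12}.$$

*Proof.* For $v\in V_h$ let $\tilde v$ be the odd extension of $v\circ\Phi^{-1}$ to $\Sigma$. Let $\Lambda_\Sigma$ be the square root of the Laplacian of $\Sigma$.

The harmonic extensions of $v$ and $\tilde v$ are continuous, and the latter is odd. A $K$-quasiconformal map changes Dirichlet integrals by a factor of at most $K$. Hence $N_\Sigma(\tilde v)$ and $2N(v)$ agree within a factor $K$.

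Up to factors $K$, the map $\Phi$ multiplies $\|v\|^2$ by $L$ and $\|v'\|^2$ by $1/L$. The odd eigenfunctions on $\Sigma$ are the Dirichlet eigenfunctions on $\Phi(\Gamma)$. By interpolation, $(\Lambda_\Sigma\tilde v,\tilde v)$ and $2(\Lambda v,v)$ also agree within a factor $K$.

Now Lemma 4.1 and (R1)–(R3) give $C_1=C_1(\vartheta,K)\geq 1$ such that, for $t\ge C_1$,

$$n(t;\mathcal S,\mathcal P)\le n(t;S_h,\Lambda_h^{-1})=n(t;\Lambda_h,N_h)\le n(t/C_1;2\Lambda_\Sigma,N_\Sigma).$$

The same holds with the members of each pencil exchanged. Add the two estimates and integrate against $dt/t$ over $t\ge eC_1$. With $\omega=1+\log C_1$ this gives

$$\sum_\mu(|\log\mu|-\omega)_+\le\sum_j(|\log\mu_j|-1)_+ .$$

Since $(|\log x|-1)_+\le\psi(x)$, Theorem 3.1 completes the proof. $\square$

### 4.2. Number of iterations

**Theorem 4.3.** *Let $\Sigma$ be a $K$-model of $(\Omega,\Gamma)$, and let $\mathbb B$ satisfy (2.2). For all $\epsilon>0$ and $0<\eta\le1/2$,*

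$$\mathcal N(\eta)\le C\Big(\mathcal E(\Sigma)+\log\frac1\eta\Big),\qquad C=C(\vartheta,K,\sigma).$$

*Proof.* The positive root of (2.1) lies in $[1,2\max(1,\sqrt\mu)]$, and the product of the roots is $-\mu$. Both roots therefore satisfy $\big|\log|\lambda|\big|\le|\log\mu|+\log2$.

By Ostrowski's theorem on congruent matrices, replacing $\mathbb B_Q$ by $\mathbb B$ multiplies each ordered eigenvalue by a factor in $[1/\sigma,\sigma]$. With $\omega'=\omega+\log(2\sigma)$, Theorem 4.2 thus gives

$$\sum_{\lambda}\big(\big|\log|\lambda|\big|-\omega'\big)_+\le\mathcal E/6$$

for the eigenvalues of $\mathbb B\mathbb A$.

Let $\beta=e^{\omega'+1}$, and let $\lambda_1,\dots,\lambda_q$ be the eigenvalues with modulus outside $[1/\beta,\beta]$. Then

$$q\le\mathcal E/6,\qquad \sum_i\big|\log|\lambda_i|\big|\le(1+\omega')\,\mathcal E/6.$$

The polynomial

$$P(x)=(1-x^2/\beta^2)^{l}\prod_{i=1}^q(1-x/\lambda_i)$$

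vanishes at these eigenvalues. At all the others,

$$|P|\le e^{-l/\beta^4}(1+\beta)^q\prod_i\max(1,|\lambda_i|^{-1})\le\exp(-l/\beta^4+C\mathcal E).$$

It remains to take $l=\lceil\beta^4(C\mathcal E+\log(1/\eta))\rceil$. $\square$

## 5. Sharpness of the bound

### 5.1. An interface with a narrow gap

Let $\Omega=(-4,4)\times(0,4)$ and $z=x+iy$. For $\delta=16^{-n}$, $n\ge1$, put $k=\log(1/\delta)$. Let $\Gamma=\Gamma_\delta$ be the graph of

$$\phi_\delta(x)=\min\{\max(|x|,\delta),\,2-|x|\},\qquad|x|\le2 .$$

It has the shape of the letter M, and its middle dips to height $\delta$. The mesh consists of squares of side $h=2^{-l}\le\delta$, each cut by both diagonals. Thus $\vartheta=\pi/4$ and $\Gamma$ is a path of mesh edges. In this section $c$, $C$ and their indexed versions are absolute positive constants.

**Lemma 5.1.** *Let $R=1+\delta^2$. There is an absolute constant $K_0$ such that the Cassini oval $\Sigma_\delta=\{|z^2-1|=R\}$ is a $K_0$-model of $(\Omega,\Gamma_\delta)$. Its energy is*

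$$\mathcal E(\Sigma_\delta)=3\log\frac{R^2}{R^2-1}\le6k .$$

*Proof.* The conformal maps are

$$f(z)=\sqrt{R^2-1}\,z\,(R-z^2)^{-1/2},\qquad g(z)=\sqrt R\,z\,(1+z^{-2}/R)^{1/2}.$$

Up to additive constants, $\log f'=-\frac32\log(1-z^2/R)$ and $\log g'=-\frac12\log(1+z^{-2}/R)$. Expanding in powers of $z$, we find that the three terms in (2.3) are $\frac92$, $\frac12$ and $-2$ times $\log\frac{R^2}{R^2-1}$.

The upper half of the oval is the graph of $y_\delta$, where

$$y_\delta(x)^2=(x^2+\delta^2)\,\frac{R+1-x^2}{\sqrt{R^2+4x^2}+x^2+1}.$$

On $|x|\le1$ the functions $y_\delta$ and $\phi_\delta$ are uniformly Lipschitz and uniformly comparable. On each vertical line of this strip, map $[0,\phi_\delta]$ and $[\phi_\delta,4]$ affinely onto $[0,y_\delta]$ and $[y_\delta,4]$. The resulting map is uniformly bi-Lipschitz.

In the two rectangles that form the rest of $\Omega$, the pieces of $\Gamma_\delta$ do not depend on $\delta$. The pieces of the oval depend smoothly on $\delta\in[0,1/16]$, and all these pieces meet the sides transversally. Hence the map extends to a uniformly bi-Lipschitz self-map of $\Omega$ that carries $\Gamma_\delta$ onto the half oval.

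Follow it by a fixed map of $\Omega$ onto the half-plane that is bi-Lipschitz for the spherical metric and is the identity for $|z|\le2$. $\square$

### 5.2. Two estimates for the preconditioned operator

**Lemma 5.2.** *For all $\epsilon>0$ and $p\in V_h$, $\|Yp\|\le C_0\|p\|$.*

*Proof.* We have

$$Y=(\mathcal P^{-1}\Lambda_h^{-1})\,\Lambda_hS_h+\epsilon^{-2}\mathcal P^{-1}\Lambda_h^{-2},$$

and both $\mathcal P^{-1}\Lambda_h^{-1}$ and $\epsilon^{-2}\mathcal P^{-1}\Lambda_h^{-2}$ are contractions. So it suffices to bound $\|\Lambda_hS_hp\|=\|(Tu_h)'\|$. Here $u_h$ is the Galerkin approximation of the solution $u\in H^1_0(\Omega)$ of $-\Delta u=\delta_\Gamma p$.

Near $\Gamma$, the Green function of $\Omega$ differs from that of the half-plane by a fixed smooth function. Up to a bounded operator, $(Tu)'$ is therefore given by a Cauchy singular integral over $\Gamma$ and its mirror image. David's theorem [4] states that this integral is bounded on $L^2$ of any curve whose length in each disc is at most a constant times the radius, with a bound depending only on that constant. Our curve consists of ten segments, so $\|(Tu)'\|\le C\|p\|$.

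Let $e=u-u_h$. Integrating $\partial_y(e^2)$ along vertical lines gives $\|Te\|^2\le C\|e\|_{L^2(\Omega)}|e|_1$. Since $\Omega$ is convex, the Aubin–Nitsche estimate and Galerkin orthogonality yield

$$\|Te\|^2\le Ch|e|_1^2=Ch\,(p,Te).$$

Thus $\|Te\|\le Ch\|p\|$. With the nodal interpolant $I_h$ on $\Gamma$ and an inverse inequality,

$$\|(Tu_h)'\|\le\|(I_hTu)'\|+Ch^{-1}\|I_hTu-Tu_h\|\le C\|p\|.\qquad\square$$

**Lemma 5.3.** *For all $\epsilon>0$ and $1\le j\le k$, the $j$th smallest eigenvalue of $Y$ is at least $c\,j^2/k^2$.*

*Proof.* By (R1), (R3) and Lemma 4.1, it suffices to show that

$$N(v)\le C(k/j)^2(\Lambda v,v) \tag{5.1}$$

on a subspace of $V_h$ of codimension at most $j-1$.

Let $\Gamma_*$ be the graph of $\phi_*(x)=\min(1,2-|x|)$, $|x|\le2$. Transfer $v$ vertically to $\Gamma_*$, and let $w\in H_0^1(\Omega)$ be its harmonic extension, continued by zero outside $\Omega$. Since $\Gamma_*$ is a fixed curve, the trace theorem gives $|w|_1^2\le C(\Lambda v,v)$. Define

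$$W(x,y)=w\big(x,\,y+\phi_*(x)-\phi_\delta(x)\big)\quad\text{for }|x|\le1,$$

and $W=w$ elsewhere. Then $W$ depends linearly on $v$, $TW=v$, and $|W|_1^2\le C(\Lambda v,v)$. Moreover $W$ vanishes on $\partial\Omega$ except on the bottom segment $|x|<1$.

The function

$$\chi=\min\Big\{1,\ \frac{y}{\max(|x|,\delta)}+2(|x|-1)_+\Big\}$$

vanishes on that segment, equals $1$ on $\Gamma$, and satisfies $|\nabla\chi|\le C/\max(|z|,\delta)$. We use $\chi W$ as an extension of $v$. In the coordinates $z=e^{-\tau+i\theta}$ on the unit half-disc, and with Friedrichs' inequality on the rest of $\Omega$, we get

$$N(v)\le C|W|_1^2+C\int_0^\infty\!\!\int_0^\pi W^2\min(1,e^{2(k-\tau)})\,d\theta\,d\tau. \tag{5.2}$$

Let $a(\tau)$ be the mean of $W$ over $\theta$. The Poincaré and trace inequalities give

$$\iint(W-a)^2\,d\theta\,d\tau+\int_0^\infty a'^2\,d\tau+a(0)^2\le C|W|_1^2 .$$

Impose the $j-1$ linear conditions $a(ik/j)=0$ for $0<i<j$. Integrating $a'$ from the left end of each of the $j$ subintervals of $[0,k]$, we obtain

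$$\int_0^ka^2\le C(k/j)^2|W|_1^2,\qquad a(k)^2\le C(k/j)|W|_1^2 .$$

Finally,

$$\int_k^\infty a^2e^{2(k-\tau)}d\tau\le C\Big(a(k)^2+\int_k^\infty a'^2\Big).$$

Inserting these bounds in (5.2) proves (5.1). $\square$

### 5.3. Lower bound for the number of iterations

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. For every $\epsilon>0$ there is $\delta_0>0$ such that, for $\delta=16^{-n}\le\delta_0$, $h=2^{-l}\le\delta$ and $\mathbb B=\mathbb B_Q$,*

$$\mathcal N(1/4)\ge c\log(1/\delta)\ge\frac c6\,\mathcal E(\Sigma_\delta).$$

*Proof.* For $r\in[\delta,1/4]$ a power of two, the function $f_r=\min\{1,(2-|x|/r)_+\}$ belongs to $V_h$. Put $\rho=\delta^{1/2}$ and let $\mathcal Sp_*=f_\rho$. The functional

$$\mathcal G(p)=2(p,f_\rho)-(\mathcal Sp,p)$$

satisfies $\mathcal G(p_*)=\|p_*\|_{\mathcal S}^2$ and $\|p_*-p\|^2_{\mathcal S}=\mathcal G(p_*)-\mathcal G(p)$. We show that conjugate gradients needs a number of steps proportional to $k$ to reach half of $\mathcal G(p_*)$.

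*Step 1: the solution has energy at least $c_1k$.* By duality,

$$\mathcal G(p_*)=\min\{N_h(v_1)+\epsilon^2\|v_2'\|^2:\ v_1,v_2\in V_h,\ v_1+v_2=f_\rho\}.$$

We may assume $\epsilon^2\|v_2'\|^2\le k$. The oscillation of $v_2$ on $|x|\le\delta^{1/4}$ is then at most $C\delta^{1/8}k^{1/2}/\epsilon$, which is below $1/4$ for small $\delta$.

According as the value of $|v_2|$ at $x=0$ is at most $1/2$ or exceeds it, we have $|v_1|\ge1/4$ on $\delta\le x\le\rho$ or on $2\rho\le x\le\delta^{1/4}$. Each such point of $\Gamma$ is joined to the bottom of $\Omega$ by a circular arc of angle $\pi/4$ centred at $0$. Integrating the angular derivative of any extension over these arcs gives

$$N_h(v_1)\ge\frac1{4\pi}\Big(\frac k4-\log2\Big).$$

Hence $\mathcal G(p_*)\ge c_1k$ for small $\delta$.

*Step 2: multipliers of moderate $L^2$ norm capture little energy.* Suppose that

$$\|p\|\le M\rho^{-1/2},\qquad M\ge2,\qquad \log(2M^2)\le k/2. \tag{5.3}$$

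Choose a power of two $r\in(\rho/(2M^2),\rho/M^2]$. Then $r\ge\delta$.

Let $\zeta$ be the hat function on $[0,2]$ with $\zeta(1)=1$. The function $(f_\rho-f_r)(x)\,\zeta(y/|x|)$ extends $f_\rho-f_r$ to $H^1_0(\Omega)$ and has Dirichlet integral at most $C\log(2\rho/r)$. Since $\mathcal S\ge S_h$ and $\|f_r\|\le C\sqrt r$, Lemma 4.1 gives

$$\mathcal G(p)\le N_h(f_\rho-f_r)+2\|p\|\,\|f_r\|\le C\log M. \tag{5.4}$$

*Step 3: the iterates have moderate $L^2$ norm.* Let $1\le m\le k$. Let $p_m$ be the $m$th conjugate gradient iterate for $\mathcal Sp=f_\rho$, preconditioned by $\mathcal P^{-1}$ and started from zero. Put $b=\mathcal P^{-1}f_\rho$, so that $\|b\|\le\|f_\rho'\|\le C\rho^{-1/2}$. Then

$$p_m=q(Y)b,\qquad 1-xq(x)=\prod_j(1-x/\xi_j),$$

where $\xi_1\le\xi_2\le\cdots$ are the Ritz values, at most $m$ in number. By interlacing and Lemma 5.3, $\xi_j\ge cj^2/k^2$. Expanding $q$ in monomials and using Lemma 5.2, we obtain

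$$\|p_m\|\le\frac{\|b\|}{C_0}\prod_{j=1}^m\Big(1+\frac{C_0k^2}{cj^2}\Big)\le M\rho^{-1/2},\qquad\log M=Cm\log\frac{ek}m .$$

Take $m=\lfloor c_0k\rfloor$, which is positive for small $\delta$. Then $\log M\le Cc_0\log(e/c_0)\,k$. If the absolute constant $c_0$ is small enough, (5.3) holds, and (5.4) gives $\mathcal G(p_m)\le c_1k/2$. By Step 1,

$$\|p_*-p_m\|^2_{\mathcal S}\ge\tfrac12\|p_*\|^2_{\mathcal S}.$$

Conjugate gradients minimizes this error. Therefore every polynomial $\tilde P$ of degree at most $m$ with $\tilde P(0)=1$ satisfies $|\tilde P(\mu)|\ge2^{-1/2}$ at some eigenvalue $\mu$ of $Y$.

*Step 4: the saddle-point system.* Suppose that $P$ has degree at most $2m$, that $P(0)=1$, and that $|P|\le1/4$ on the spectrum of $\mathbb B_Q\mathbb A$. In particular $|P(1)|\le1/4$. By symmetry about $1/2$ we can write

$$P(\lambda)+P(1-\lambda)=(1+P(1))\,\tilde P(\lambda^2-\lambda),$$

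where $\tilde P$ has degree at most $m$ and $\tilde P(0)=1$. The roots of (2.1) sum to $1$, so $|\tilde P|\le2/3<2^{-1/2}$ on the spectrum of $Y$. This contradicts Step 3. Hence $\mathcal N(1/4)>2m$, and Lemma 5.1 completes the proof. $\square$

**Remark 5.5.** For $\sigma>1$ the term $\log(1/\eta)$ is needed as well. Rescaling $\mathbb B_Q$ on the eigenspace of $\mathbb B_Q\mathbb A$ for the eigenvalue $1$ places $\dim U_h$ eigenvalues anywhere in $[1,\sigma]$, within (2.2). Placing them at Chebyshev extremal points forces $\mathcal N(\eta)\ge c(\sigma)\log(1/\eta)$ on fine meshes.

Now fix $\vartheta=\pi/4$, $K=K_0$ and $\sigma>1$. For $\eta\le1/4$ and all sufficiently large $\mathcal E$, the worst case of $\mathcal N(\eta)$ over all problems with a $K$-model of energy at most $\mathcal E$ is thus of exact order $\mathcal E+\log(1/\eta)$.

## 6. Conclusions

For an interface without bifurcations that joins two boundary points, the worst-case cost of its shape under $Q$-cap preconditioning is linear in the Loewner energy of a model of bounded distortion. The upper bound is uniform in $h$ and $\epsilon$ and allows inexact block solvers. The lower bound holds for the exact preconditioner of [12], on uniform meshes, for each fixed $\epsilon$ once the gap is narrow enough.

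The analysis assumes exact arithmetic. It does not cover branching interfaces, for which the quantity that should replace $\mathcal E$ remains to be identified.
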